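# Diversity-Based Inference of Permutation Automata from a Single Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Rivest and Schapire that a permutation automaton with $k$ input symbols and diversity $D$ can be inferred, without a reset and with error probability less than $\delta$, in time $O(k^2D^7\log(kD/\delta)\log D)$.

Our procedure executes one word many times, with random walks in between, and writes what it sees in a table. The automaton is then read off by matching equal columns. No experiments are planned, and the analysis uses neither eigenvalues nor connectivity theorems for symmetric graphs. The running time is $O(k^2D^6\log^2 D\,\log(2/\delta))$, which is within the original bound.

**Categories and Subject Descriptors:** F.1.1 [Computation by Abstract Devices]: Models of Computation—*automata*; I.2.6 [Artificial Intelligence]: Learning

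**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Diversity, nonadaptive experiments, permutation automata, random walks

## 1. *Introduction*

We consider a learner that must discover, in one unbroken experiment, the structure of an unknown automaton whose $k$ input symbols each permute the states.

Rivest and Schapire [1994, Theorem 11] proved that this can be done with error probability less than $\delta$ in time

$$O\!\left(k^2D^7\log\!\left(\frac{kD}{\delta}\right)\log D\right). \tag{1}$$

Here $D$ is the *diversity* of the automaton, which can be exponentially smaller than its number of states. Our aim is a simpler proof of this theorem, with the same hypotheses and with no loss in the bound.

The main obstacle is that running one test disturbs the state in which we wanted to run another. We avoid it by writing down a single word whose execution runs, all at once, every test that we shall ever need to compare. The word does not depend on anything observed, so there is no partial model to maintain and nothing to plan. Because all comparisons share the same experiments, a crude estimate for random walks is enough.

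Section 2 compares this argument with earlier ones, and Section 3 fixes the definitions. Section 4 contains the whole proof, which relies on no outside results.

## 2. *Previous Work*

The proof of Rivest and Schapire [1994] has four parts:

- an incremental construction of the model, ordered so that the part already built can be used to compare further tests (their Theorems 7 and 8);
- a mixing bound derived from Perron–Frobenius theory and an eigenvalue inequality of Fiedler (their Theorem 9);
- an edge-connectivity bound for point-symmetric graphs, which shows that inequivalent tests disagree often (their Lemma 3 and Theorem 10);
- a separate search for the current values of the tests (their Section 4.1).

We keep their representation, their observation that tests along a common word can be run together, and their use of a random walk on pairs of test classes. The first part becomes one identity between permutations, and the second becomes a count of the crossings of a cut. The third is not needed, and the fourth takes one sentence.

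The closest work is a second algorithm of Rivest and Schapire [1993]; see also Schapire [1992]. It is the only other proof of the theorem that we know. It improves the earlier time bound by a factor of roughly $D^3/\log D$, and so is faster than ours. In outline, it uses a random-walk bound to obtain a homing sequence whose prefixes represent every test class. It then reduces the problem to that of inferring an automaton with visible state, which is solved by maintaining candidate sets and planning experiments, as in Section 5 of the 1994 paper. (This outline is from memory, and nothing below depends on it.) The idea of a random word that represents every class is theirs, and we use it. Our contribution is to show that the reduction and the planning algorithm can both be discarded.

Identifying objects by equal rows or columns of a table goes back to Gold [1972] and Angluin [1987], who assume a reset. Placing an input symbol between copies of a word that identifies the state is a device from the checking experiments of Hennie [1964], where the intended machine is known in advance.

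Finally, we claim no novelty for the strength of our random-walk estimate. Boczkowski et al. [2018] prove a uniform mixing bound of the same order for lazy walks on Eulerian digraphs. Our direct proof adapts a cut-counting argument that Tardos [1988] used for chip-firing games, which Björner and Lovász [1992] related to random walks on digraphs.

## 3. *The Diversity-Based Representation*

**3.1 PERMUTATION ENVIRONMENTS.** An *environment* has a finite set $Q$ of states, a set $B=\{b_1,\dots,b_k\}$ of *basic actions*, and a finite nonempty set $P$ of *predicates*. A *word* is a finite, possibly empty, sequence of basic actions. Executing the word $a$ in state $q$ leads to the state $qa$, and the predicate $p$ has a value $qp\in\{0,1\}$ at $q$. In a *permutation environment*, each map $q\mapsto qb_i$ is a bijection.

The learner knows $B$ and $P$. It can execute basic actions and sense the predicates, but it cannot see or reset the state. An action, a sensing, a uniform random choice, and a step of a random-access machine each take unit time.

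**3.2 TESTS AND THEIR CLASSES.** A *test* $ap$ is a word followed by a predicate, and its value at $q$ is $(qa)p$. Tests with equal values at every state are *equivalent*. Let $X$ be the set of equivalence classes, and write $[t]$ for the class of $t$. The *diversity* is $D=|X|$. We write $qx$ for the value at $q$ of the tests in the class $x$.

Words act on $X$ by $a[t]=[at]$. This is well defined, and

$$q(ax)=(qa)x,\qquad (aa')x=a(a'x). \tag{2}$$

In a permutation environment every state has the form $qa$, so $ax=ax'$ implies $x=x'$. Each word $a$ therefore induces a permutation $x\mapsto ax$ of $X$, which we denote by $\bar a$.

**3.3 THE INFERENCE PROBLEM.** The learner must output, up to a renaming of the elements of $X$:

- the permutations $\bar b_1,\dots,\bar b_k$ (the *update graph*), and the class of each predicate;
- the value $qx$ of every class $x$ at the state $q$ in which it halts.

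We call this a *perfect model*. By (2), it predicts the value $q(a[p])$ of any predicate $p$ after any further word $a$.

We make three assumptions, all taken from Rivest and Schapire [1994]. The environment is *strongly connected*, meaning that each state can be reached from each other (their Section 3.1). The predicates are pairwise inequivalent, so that $|P|\le D$ (their Section 4.2). The learner is given an upper bound $n\ge 2$ on $D$ (their Section 4.4.5).

## 4. *The Inference Procedure*

We first show how to decode a sufficiently informative table, and then how to obtain one by random walks.

**4.1 READING THE MODEL FROM A TABLE.** Say that a test $up$ lies *along* a word $v$ if $u$ is a prefix of $v$, possibly empty or all of $v$. By executing $v$ once from a state $q$, and sensing all predicates at every state visited, we learn the value at $q$ of every test along $v$.

Given a word $h$, define

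$$H=h\,h\,b_1\,h\,b_2\,h\cdots b_k\,h .$$

Suppose that $H$ has been executed from states $q_1,\dots,q_r$. We record the results in a *table* with one row for each execution and one column for each test along $H$. The column of a test in the class $x$ is

$$\sigma(x)=(q_1x,\dots,q_rx).$$

The *score* of the table is the number of distinct columns among the tests along $h$.

**LEMMA 1.** *The score is at most $D$, with equality if and only if*

(a) *every class contains a test along $h$, and*

(b) *$\sigma$ is one-to-one on $X$.*

*From a table of score $D$ and one further execution of $h$, started at any state, a perfect model can be computed in time linear in the size of the table.*

PROOF. The score is the size of the image under $\sigma$ of the set of classes represented along $h$. This gives the first assertion.

Suppose that (a) and (b) hold. Group the equal columns, in linear time, by inserting them in a binary trie. The groups correspond exactly to the elements of $X$. Thus we know the class of every test along $H$, including every predicate.

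Put $g_0=h$ and $g_i=g_{i-1}hb_i$ for $1\le i\le k$, so that each $g_ih$ is a prefix of $H$. For each class $x$, choose a test $up\in x$ along $h$. Then $g_iup$ lies along $H$, so we can look up its class, which is $g_ix$. We now know the permutations $\bar g_0=\bar h,\ \bar g_1,\dots,\bar g_k$, and hence also

$$\bar b_i=\bar h^{-1}\circ\bar g_{i-1}^{-1}\circ\bar g_i\qquad(1\le i\le k). \tag{3}$$

Finally, execute $h$ from the current state $q$: by (a) this reveals $qx$ for every $x$, and the values at the new state are $(qh)x=q(\bar h(x))$. □

**4.2 RANDOM WALKS.** An *$N$-walk* is a random word whose length is uniform in $\{0,1,\dots,2kN^2-1\}$ and whose letters are independent and uniform in $B$. The next lemma says that such a word has a fair chance of imitating any given word at any given point.

**LEMMA 2.** *Let each basic action permute a set $Y$ of at most $N$ points, and let words act by $(aa')y=a(a'y)$. For every $y\in Y$ and every word $a$, an $N$-walk $w$ satisfies*

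$$\Pr[wy=ay]\ge\frac1{2N}.$$

PROOF. Replace $Y$ by the set of points reachable from $y$, which each basic action still permutes. Draw an edge from $v$ to $bv$ for each $v\in Y$ and $b\in B$. All in-degrees and out-degrees equal $k$, so every set of vertices has as many edges entering it as leaving it. For a nonempty proper subset this number is positive, since every vertex is reachable from $y$.

Let $L=2kN^2$, choose $s_1,\dots,s_L$ independently and uniformly from $B$, and follow the path $y_i=s_i\cdots s_1y$ for $0\le i\le L$. Let $f(v)$ be the expected number of times $i<L$ with $y_i=v$. Then $\Pr[wy=v]=f(v)/L$, and each edge out of $v$ is traversed $f(v)/k$ times in expectation.

Let $\alpha>\beta$ be consecutive members of the sorted list of values of $f$. Let $S=\{v:f(v)\ge\alpha\}$, and let $c\ge1$ be the number of edges leaving $S$. The path leaves $S$ at most once more often than it enters $S$. Taking expectations gives

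$$c\alpha/k\le c\beta/k+1,$$

so $\alpha-\beta\le k$. The largest value of $f$ is at least $L/N$, and there are at most $N$ values. Every value is therefore at least $L/N-kN=L/(2N)$. □

**4.3 FILLING THE TABLE.** Let $m(N)=\lceil 2N\ln(4N)\rceil$. Suppose that each of $m(N)$ successive attempts succeeds with probability at least $1/(2N)$, whatever has happened before. Then they all fail with probability at most

$$\left(1-\frac1{2N}\right)^{m(N)}\le\frac1{4N}. \tag{4}$$

Figure 1 gives the whole procedure. All of its walks are drawn independently.

```
Input:   B, P, a bound n on the diversity, an error bound δ
Output:  a model of the environment
Procedure:
  repeat ⌈log₂(2/δ)⌉ times                            {one trial}
      h ← the concatenation of m(n) n-walks
      H ← h h b_1 h b_2 h ... b_k h
      repeat m(n²) times
          execute an n²-walk
          execute H, recording one row of this trial's table
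  choose a trial whose table has the highest score
  decode its table as in Lemma 1 (halt if decoding is impossible)
```

FIG. 1. Inference of a permutation environment.

**LEMMA 3.** *From any starting state, a trial produces a table of score $D$ with probability at least $1/2$.*

PROOF. We show that conditions (a) and (b) of Lemma 1 each fail with probability at most $1/4$.

(a) Fix a class $x=[ap]$. Let $w$ be one of the walks that make up $h$, and condition on the part $u$ of $h$ that precedes it. Since $\bar u^{-1}$ is a nonnegative power of $\bar u$, some word $a'$ satisfies $ua'[p]=x$. By Lemma 2 with $Y=X$, we have $w[p]=a'[p]$ with probability at least $1/(2n)$. In that case $x$ contains the test $uwp$, which lies along $h$. By (4), the class $x$ is missed with probability at most $1/(4n)$, and there are at most $n$ classes.

(b) Fix classes $x\ne x'$. Let $w$ be the $j$th $n^2$-walk, condition on everything before it, and let $q$ be the state where it begins. By strong connectivity, some word $a$ satisfies $(qa)x\ne(qa)x'$. Apply Lemma 2 to $Y=X\times X$, with words acting on both coordinates. With probability at least $1/(2n^2)$ we have $(wx,wx')=(ax,ax')$, and then (2) shows that $x$ and $x'$ differ at $q_j=qw$. By (4), we have $\sigma(x)=\sigma(x')$ with probability at most $1/(4n^2)$, and there are at most $n^2$ pairs. □

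**4.4 THE MAIN THEOREM.** It remains to combine the trials and count the steps.

**THEOREM 1.** *Let a permutation environment with $k$ basic actions satisfy the assumptions of Section 3.3, and let $0<\delta<1$. The procedure of Figure 1 runs in time*

$$O\!\left(k^2n^6\log^2 n\,\log(2/\delta)\right),$$

*and the probability that it fails to output a perfect model is less than $\delta$. In particular, for $n=D$ it runs within the bound* (1).

PROOF. Lemma 3 applies to each trial whatever happened in the earlier ones. The probability that no trial has score $D$ is therefore at most $2^{-\lceil\log_2(2/\delta)\rceil}<\delta$. If some trial has score $D$, then so does the chosen one, because no score exceeds $D$. Lemma 1 then gives a perfect model.

In every trial $|h|=O(kn^3\log n)$, so $|H|=O(k^2n^3\log n)$. The table has $O(n^2\log n)$ rows and $|P|(|H|+1)$ columns. Since $|P|\le n$, it has $O(k^2n^6\log^2n)$ entries. Filling, scoring and decoding it take time linear in this number, and the $n^2$-walks add $O(kn^6\log n)$ steps. Multiplying by the number of trials gives the stated time.

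For $n=D\ge2$ we have $\log D\le D$ and $2/\delta\le kD/\delta$, so this time is within (1). □

## 5. *Conclusions and Open Problems*

The theorem of Rivest and Schapire follows from identity (3) and one count of the crossings of a cut. The count is used twice, first to reach every test class and then to separate every pair of classes.

The proof has two further consequences. First, the update graph is inferred nonadaptively: all actions except the last execution of $h$, which serves only to find the current values, can be chosen before anything is observed. Second, if $D$ is known exactly, a score of $D$ certifies the answer. Repeating trials until that score appears gives a procedure that never errs and uses at most two trials on average.

We have not tried to optimize the exponent of $D$. We leave open whether an equally simple nonadaptive procedure can match the running time of the homing-sequence algorithm.

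## REFERENCES

ANGLUIN, D. 1987. Learning regular sets from queries and counterexamples. *Inf. Comput. 75*, 87–106.

BJÖRNER, A., AND LOVÁSZ, L. 1992. Chip-firing games on directed graphs. *J. Algebraic Combin. 1*, 305–328.

BOCZKOWSKI, L., PERES, Y., AND SOUSI, P. 2018. Sensitivity of mixing times in Eulerian digraphs. *SIAM J. Discrete Math. 32*. Also arXiv:1603.05639.

GOLD, E. M. 1972. System identification via state characterization. *Automatica 8*, 621–636.

HENNIE, F. C. 1964. Fault detecting experiments for sequential circuits. In *Proceedings of the 5th Annual Symposium on Switching Circuit Theory and Logical Design*. IEEE, New York, pp. 95–110.

RIVEST, R. L., AND SCHAPIRE, R. E. 1993. Inference of finite automata using homing sequences. *Inf. Comput. 103*, 299–347. Preliminary version in *Proceedings of the 21st Annual ACM Symposium on Theory of Computing* (1989), pp. 411–420.

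RIVEST, R. L., AND SCHAPIRE, R. E. 1994. Diversity-based inference of finite automata. *J. ACM 41*, 3 (May), 555–589.

SCHAPIRE, R. E. 1992. *The Design and Analysis of Efficient Learning Algorithms*. MIT Press, Cambridge, Mass.

TARDOS, G. 1988. Polynomial bound for a chip firing game on graphs. *SIAM J. Discrete Math. 1*, 3, 397–398.
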